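\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \textit{#1}\ }

\title{Sharp Peer-Effect Thresholds for Pricing and Rebates\\ in a Logit Adoption Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon monopoly pricing in the logit adoption model of Wang and Bose. They proved that if the imitation coefficient $q$ is at most $1$, then the optimal price is unique, positive, and monotone in both the adoption level and time. First, we replace their hypothesis by an explicit condition that is necessary and sufficient for every horizon $T\ge2$. Taken separately, monotonicity in the adoption level holds for all values of the other parameters if and only if $q\le 2+1/(T-1)$, and uniqueness holds whenever $q\le 4T/(T-1)$. For $T\ge 3$ and every $q>0$, optimal sales strictly decrease over time and optimal price paths are strictly concave. Second, we extend their theorem on the single-period rebate game to every horizon $T\ge2$, provided that $q\le \frac{27}{8}\,T/(T-1)$. The constants $4$ and $27/8$ cannot be increased if the statements are to hold for all horizons.
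\end{abstract}

\section{Introduction}\label{sec:intro}

In the diffusion model of \citet{bass}, each sale of a durable good removes a customer from the market and makes the remaining customers more willing to buy. A seller who controls the price must weigh one effect against the other. \citet{robinson}, \citet{dolan} and \citet{kalish} studied this trade-off in continuous time and found that prices tend to rise while imitation dominates and to fall once saturation does. \citet{bouhmady} recently proved that this shape survives price bounds and a penetration target when price enters the Bass adoption rate through an exponential factor. Discrete choice offers other ways to bring price into diffusion. \citet{li} establishes uniqueness and time trends of optimal prices in models that combine a diffusion process with logit choice among products, and \citet{cosguner} study pricing in utility-based versions of the Bass model.

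Our starting point is the work of \citet{wb}, in which price and peer effects both enter a logit hazard rate in discrete time. Their main multi-period result, Theorem~2 of that paper, assumes that the imitation coefficient satisfies $q\le1$. It states that the optimal price is then unique, positive, nondecreasing in the adoption level, and nonincreasing in time at a fixed adoption level. Their simulations indicate that the last property can persist at $q=1.5$ and fail at $q=5$. The proof propagates concavity and monotonicity of the profit-to-go backward in time, and these properties are lost under strong peer effects.

In Section~\ref{sec:pricing}, we determine exactly when the conclusions of that theorem hold, and we give separate thresholds for uniqueness and for monotonicity in adoption. We use sales as the decision variables, a familiar device in logit pricing \citep{dong,lihuh}. The useful observation in the present model is that, for every $q$, profit is strictly concave in the sales path once \emph{total} sales are fixed. The pricing problem therefore reduces to one variable. The same reduction determines the shape of optimal paths in Section~\ref{sec:paths}.

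Subsidies for new technologies have been analyzed by \citet{kalishlilien} and, as leader--follower games with other dynamics, by \citet{jorgensen} and \citet{sadana}. \citet{wb} formulate a game in which a policymaker fixes a rebate and the monopolist responds with prices. They solve the one-period game and examine longer horizons numerically. In Section~\ref{sec:game}, we prove the multi-period counterpart of their result in a range that contains $q\le27/8$ for every horizon. We also show that uniqueness of the rebate, and its monotonicity in the parameters, do not extend without restrictions.

The constants $4$ and $27/8$ have static antecedents. The first is the threshold for multiple equilibria in binary logit choice with social interactions \citep{brock}. The second is the threshold for concavity of revenue in sales in the one-product case of the model of \citet{du}. Static expressions of this kind arise as long-horizon limits of our problem and yield our counterexamples. The positive results require estimates that hold at each finite horizon.

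For a horizon $T\ge2$, our results can be summarized as follows.
\begin{itemize}
\item The conclusions of \citet[Theorem~2]{wb} hold if and only if two periods of myopic pricing take adoption from $0$ to at least $1-1/q$ (Theorem~\ref{thm:exact}).
\item The optimal price is unique if $q\le4T/(T-1)$, and the constant $4$ is best possible. It increases with adoption for all values of the other parameters if and only if $q\le2+1/(T-1)$ (Theorem~\ref{thm:thresholds}).
\item For $T\ge3$ and all $q>0$, every optimal path has strictly decreasing sales and positive, strictly concave prices (Theorem~\ref{thm:paths}).
\item If $q\le\frac{27}{8}T/(T-1)$, the rebate game has a unique equilibrium with the same two-threshold structure as the one-period game. The constant $27/8$ is best possible (Theorem~\ref{thm:game}).
\end{itemize}
Here, ``best possible'' means that uniqueness fails with any larger constant for all long enough horizons. We do not claim that the two uniqueness bounds are exact for each fixed $T$.

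\section{The Adoption Model}\label{sec:model}

We use the model of \citet{wb}, with the price sensitivity normalized to one. Its parameters are the innovation coefficient $p\ge0$, the imitation coefficient $q>0$ and the unit cost $C\ge0$. Under the price $\pi_t$, the fraction of adopters $F_t\in[0,1)$ evolves as
\begin{equation}\label{eq:model}
F_{t+1}=F_t+(1-F_t)R_t,\qquad R_t=\frac{B_t}{1+B_t},\qquad B_t=e^{p+qF_t-\pi_t}.
\end{equation}
It is convenient to multiply the remaining market and the sales by $q$. Define
\[
s_t=q(1-F_t),\qquad y_t=s_t-s_{t+1},\qquad a=p+q-C-1 .
\]
Then \eqref{eq:model} reads
\begin{equation}\label{eq:scaled}
y_t=R_ts_t=B_ts_{t+1},\qquad s_{t+1}=\frac{s_t}{1+B_t},\qquad \pi_t=C+1+a-s_t-\log B_t .
\end{equation}
For fixed $q$, every real value of $a$ is attained by some $p,C\ge0$.

\section{The Monopolist's Pricing Problem}\label{sec:pricing}

The monopolist solves
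\[
\mathcal P:\qquad \max_{\pi_0,\dots,\pi_{T-1}\ge0}\ \sum_{t=0}^{T-1}(\pi_t-C)(F_{t+1}-F_t).
\]
Let $\pi_t^\star(F)$ denote an optimal price at time $t$ and adoption level $F$. It is the first price of an optimal path for the problem with $n=T-t$ periods that starts at $F$. With $W$ denoting the principal branch of the Lambert function, \citet[Theorem~1]{wb} show that the unique optimal price in the last period is
\begin{equation}\label{eq:myopic}
\pi^\star_{T-1}(F)=C+1+W\big(e^{p+qF-C-1}\big).
\end{equation}
We call this the \emph{myopic} price. At the state $s=q(1-F)$, it gives $B=W(e^{a-s})$, earns the profit $sW(e^{a-s})/q$, and leads to the state
\[
M(s)\coloneqq\frac{s}{1+W(e^{a-s})}.
\]
The map $M$ is strictly increasing and satisfies $M(s)<s$.

\subsection{Reducing $\mathcal P$ to One Variable}

Fix $n\ge1$ periods, numbered $0,\dots,n-1$, and an initial state $s_0=s>0$. We first allow arbitrary real prices. By \eqref{eq:scaled}, price paths then correspond bijectively to sales paths in
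\[
\Delta=\{y\in(0,\infty)^n: X<s\},\qquad X\coloneqq\sum_{t}y_t=s_0-s_n .
\]
Since $2y_ts_t=s_t^2-s_{t+1}^2+y_t^2$, the profit multiplied by $q$ equals
\begin{equation}\label{eq:J}
J=(1+a)X-\frac{s_0^2-s_n^2}{2}-E,\qquad
E\coloneqq\sum_{t=0}^{n-1}\Big(\frac{y_t^2}{2}+y_t\log\frac{y_t}{s_{t+1}}\Big).
\end{equation}

We will need derivatives along a line $s_t+\varepsilon\sigma_t$ of state sequences. Put $h_t=\sigma_t-\sigma_{t+1}$ and $u_t=h_t/y_t-\sigma_{t+1}/s_{t+1}$. These are the derivatives of $y_t$ and $\log B_t$ at $\varepsilon=0$. Direct differentiation gives
\begin{equation}\label{eq:derivs}
D^2E=\sum_t\big(h_t^2+y_tu_t^2\big),\qquad
D^3E=-\sum_ty_tu_t^2\Big(\frac{h_t}{y_t}+\frac{2\sigma_{t+1}}{s_{t+1}}\Big).
\end{equation}
In particular, $E$ has a positive definite Hessian on $\Delta$. Call $y\in\Delta$ an \emph{Euler path} if
\begin{equation}\label{eq:euler}
\log B_{t+1}+y_{t+1}=\log B_t+y_t+B_t,\qquad t=0,\dots,n-2,
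\end{equation}
and call it \emph{stationary} if $\nabla J(y)=0$. Note that \eqref{eq:euler} does not involve $a$.

\begin{proposition}\label{prop:reduction}
The function $J$ attains its maximum on $\Delta$. For each $X\in(0,s)$ there is exactly one Euler path with total $X$. It maximizes $J$ among paths with that total and depends smoothly on $X$, and $X\mapsto B_0$ is an increasing bijection from $(0,s)$ onto $(0,\infty)$. Along these paths,
\begin{equation}\label{eq:A}
\frac{dJ}{dX}=a-A_n(X),\qquad\text{where}\quad A_n(X)\coloneqq s_{n-1}+\log B_{n-1}+B_{n-1}.
\end{equation}
The stationary paths are the Euler paths with $A_n(X)=a$, and their prices satisfy
\begin{equation}\label{eq:price}
\pi_t=C+1+B_t+\sum_{j>t}B_j(1-s_{j+1}).
\end{equation}
\end{proposition}

\begin{proof}
Give $y\log(y/s')$ the value $0$ when $y=0$ and the value $+\infty$ when $y>0=s'$. Then $J$ is upper semicontinuous on the closure of $\Delta$ and equals $-\infty$ where $s_n=0$. If $s_n>0$, raising a zero coordinate of $y$ to $\varepsilon$ gains $\varepsilon\log(1/\varepsilon)+O(\varepsilon)$, whether or not this amount is taken from a positive coordinate. Hence the maximum of $J$ is attained in $\Delta$, and so is its maximum on each slice $\sum_t y_t=X$.

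On such a slice, maximizing $J$ means minimizing the strictly convex function $E$. We have
\[
\frac{\partial E}{\partial y_t}=1+y_t+\log B_t+\sum_{j\ge t}B_j,\qquad
\frac{\partial J}{\partial y_t}=1+a-s_n-\frac{\partial E}{\partial y_t}.
\]
The partial derivatives of $E$ are all equal exactly when \eqref{eq:euler} holds. This proves existence and uniqueness of the Euler path, and the implicit function theorem gives smoothness. The common value of $\partial J/\partial y_t$, computed at $t=n-1$, is $a-A_n$. Setting $\partial J/\partial y_t=0$ and using \eqref{eq:scaled} gives \eqref{eq:price}.

Finally, $B\mapsto\log B+s_{t+1}B/(1+B)$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Each $B_0>0$ thus generates exactly one Euler path through \eqref{eq:euler}, so $B_0\mapsto X$ is a continuous bijection. It is increasing because $X\ge sR_0\to s$ as $B_0\to\infty$.
\end{proof}

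The next result describes Euler paths and shows when the constraint $\pi_t\ge0$ can be ignored.

\begin{proposition}\label{prop:shape}
Along every Euler path,
\begin{equation}\label{eq:shape}
y_{t+1}<y_t,\qquad B_{t+1}>B_te^{B_t},\qquad \pi_{t+1}-\pi_t=y_{t+1}-B_t .
\end{equation}
Moreover, $A_n(X)\to-\infty$ as $X\to0$ and $A_n(X)\to\infty$ as $X\to s$. All prices on a stationary path are positive if $n\ne2$. The same is true for $n=2$ if $s\le8$ or $s_2\le1$.
\end{proposition}

\begin{proof}
If $y_{t+1}\ge y_t$, then $R_{t+1}\ge B_t$ by \eqref{eq:scaled}, and so
\[
\log B_{t+1}=\log R_{t+1}-\log(1-R_{t+1})>\log B_t+B_t .
\]
This contradicts \eqref{eq:euler}. The other two relations in \eqref{eq:shape} now follow from \eqref{eq:euler} and \eqref{eq:scaled}. The limits of $A_n$ follow from $B_0\le B_{n-1}\le X/(s-X)$.

By \eqref{eq:shape}, the price increments decrease, so the smallest price is the first or the last. On a stationary path the last price is positive by \eqref{eq:price}. Suppose that $n\ge2$ and $\pi_0\le0$. Since $p\ge0$, we get $B_0\ge1$, and hence $y_0\ge s_1$ and $B_1>e$. By \eqref{eq:price},
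\[
0\ge\pi_0>1+\sum_{t\ge0}B_t-s_1 .
\]
If $n\ge3$, then $y_2<s_1/2$ and $\log B_2=\log B_0+B_0+B_1+y_0-y_2>1+s_1/2$. This gives $B_2>s_1$, a contradiction. If $n=2$ and $s\le8$, then $s_1\le4<2+e$, again a contradiction. If $n=2$ and $s_2\le1$, positivity is immediate from \eqref{eq:price}.
\end{proof}

Whenever all maximizers of $J$ have positive prices, they are exactly the solutions of $\mathcal P$. It remains to control the curvature of $J$ when total sales vary.

\begin{proposition}\label{prop:concave}
The Hessian of $J$ is negative definite on each of the convex sets $\Delta\cap\{s_n\le1\}$ and $\Delta\cap\{X\le1\}$. If $(1-1/n)s\le4$, it is negative definite on all of $\Delta$, and $A_n'>0$.
\end{proposition}

\begin{proof}
Differentiating $\log s_{t+1}=\log s_t-\log(1+B_t)$ and summing over $t$ gives $\sigma_n/s_n=\sigma_0/s_0-\sum_tR_tu_t$. Also,
\begin{equation}\label{eq:telescope}
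\sum_t\frac{R_t^2}{y_t}=\sum_t\frac{y_t}{s_t^2}=\sum_t(1-R_t)\Big(\frac1{s_{t+1}}-\frac1{s_t}\Big)<\frac1{s_n}-\frac1{s_0}.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\Big(\sigma_n-\frac{s_n}{s_0}\sigma_0\Big)^2\le\kappa\sum_ty_tu_t^2,\qquad \kappa\coloneqq\frac{s_n(s_0-s_n)}{s_0},
\end{equation}
with strict inequality unless $u=0$. Take $\sigma\ne0$ with $\sigma_0=0$. Then $u\ne0$ and $\sum_th_t^2\ge\sigma_n^2/n$, so
\[
D^2J=\sigma_n^2-D^2E\le(1-1/n)\sigma_n^2-\sum_ty_tu_t^2 .
\]
This is negative whenever $(1-1/n)\kappa\le1$. The claims about the Hessian follow from $\kappa\le\min\{s_n,X,s/4\}$. Along Euler paths $y(X)$, the gradient of $J$ is $(a-A_n)(1,\dots,1)$ and $\sum_ty_t'=1$. Hence $A_n'=-D^2J[y',y']$, which proves the last claim.
\end{proof}

\subsection{Optimal Pricing Beyond Low Peer Effects}

We can now state the main result. Its proof is in Appendix~\ref{app:exact}. Derivatives at the endpoint of an interval are one-sided throughout.

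\begin{theorem}\label{thm:exact}
Let $T\ge2$, $\underline F\in[0,1)$ and $\underline s=q(1-\underline F)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $M(M(\underline s))\le1$. Then for all $F\in[\underline F,1)$ and all $t$, the optimal price $\pi_t^\star(F)$ is unique and positive, $[\pi_t^\star]'(F)>0$, and
\[
\pi_0^\star(F)>\dots>\pi_{T-2}^\star(F)\ge\pi_{T-1}^\star(F).
\]
\item Suppose that $M(M(\underline s))>1$. Then every optimal price at time $T-2$ and level $\underline F$ is strictly smaller than $\pi_{T-1}^\star(\underline F)$.
\end{enumerate}
In particular, the optimal prices are unique, positive, nondecreasing in $F$ and nonincreasing in $t$ on all of $[0,1)$ if and only if
\begin{equation}\label{eq:criterion}
z\,e^{(1-w)z}\le w\,e^{2w},\qquad\text{where}\quad w=W\big(e^{p-C-1}\big),\quad z=\frac{q}{1+w}-1 .
\end{equation}
\end{theorem}

The criterion does not depend on the horizon. It holds whenever $q\le1+w$, since then $z\le0$, so it strictly contains the condition $q\le1$. For $p=C$ we have $w\approx0.278$, and \eqref{eq:criterion} becomes $q\le\bar q$ with $\bar q\approx1.75$. This accounts for both simulations in \citet[Figure~3]{wb}, where $p=C=1$ and the ordering in time holds at $q=1.5$ but fails at $q=5$. If $p-C\ge2.1$, then $w>1.05$ and
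\[
ze^{(1-w)z}\le\frac1{e(w-1)}<8<we^{2w}.
\]
For such products, all four properties hold for \emph{every} $q$.

As $C-p\to\infty$, we have $w\to0$ and \eqref{eq:criterion} fails for any fixed $q>1$. Thus $q\le1$ is the best condition on $q$ alone that orders the prices in time. The other properties persist much further, as we prove in Appendix~\ref{app:thresholds}.

\begin{theorem}\label{thm:thresholds}
Let $n=T-t\ge2$, $F\in[0,1)$ and $s=q(1-F)$.
\begin{enumerate}[label=(\alph*)]
\item If $s\le4n/(n-1)$, then the optimal price path from $F$ at time $t$ is unique and positive. If $s>4$, then for every sufficiently large $n$ there are $p,C\ge0$ for which $\pi_t^\star(F)$ is not unique.
\item If $s\le2+1/(n-1)$, then $[\pi_t^\star]'(F)>0$. If $s>2+1/(n-1)$ and $C-p$ is sufficiently large, then $\pi_t^\star$ is unique and $[\pi_t^\star]'(F)<0$.
\end{enumerate}
\end{theorem}

Uniformly over horizons and the other parameters, the ordering in time, monotonicity in adoption, and uniqueness therefore hold exactly up to $q=1$, $q=2$ and $q=4$, respectively. Beyond the second threshold, a larger installed base can make further seeding of the market so valuable that the firm lowers its price. Beyond the third, the firm can be indifferent between selling to a small part of the market and selling to a large part.

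\section{The Shape of Optimal Price and Sales Paths}\label{sec:paths}

Theorems~\ref{thm:exact} and~\ref{thm:thresholds} concern the pricing policy as a function of time and state. The path that this policy generates can be described without any bound on $q$.

\begin{theorem}\label{thm:paths}
Let $T\ge3$, $q>0$ and $F_0\in[0,1)$. Along every solution of $\mathcal P$, the sales $F_{t+1}-F_t$ strictly decrease, the hazard rates $R_t$ strictly increase, and the prices are positive with strictly decreasing increments $\pi_{t+1}-\pi_t$. If $q(1-F_0)\le1$, then the prices strictly decrease.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:reduction} and~\ref{prop:shape}, every solution is a stationary path with positive prices. The monotonicity of sales, hazard rates and price increments follows from \eqref{eq:shape}. The largest increment is $y_1-B_0<y_0-B_0=B_0(s_1-1)$, which is negative if $s_0\le1$.
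\end{proof}

An optimal price path thus rises and then falls, where either phase may be absent. These are the shapes found numerically by \citet[Section~4]{wb}. The statement about sales shows that the adoption curve under optimal pricing is concave in time, although the model can produce S-shaped curves at a fixed price.

\section{Rebate Design in the Multi-Period Stackelberg Game}\label{sec:game}

In the game of \citet{wb}, a policymaker commits to a rebate $r\ge0$ for the whole horizon. Customers pay $\pi_t-r$, so the firm solves $\mathcal P$ with $p+r$ in place of $p$. Anticipating this response, the policymaker maximizes
\[
(F_T-F_0)(1-\beta r),
\]
where $\beta>0$ is the weight on rebate spending. When the firm's response is unique, we denote its prices by $\pi_t(r)$, the resulting adoption levels by $F_t(r)$, and the total sales by $N(r)=F_T(r)-F_0$.

\subsection{The Optimal Rebate}

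\begin{theorem}\label{thm:game}
Let $T\ge2$ and $F_0\in[0,1)$, and suppose that
\begin{equation}\label{eq:gamecond}
q(1-F_0)\le\frac{27}{8}\cdot\frac{T}{T-1}.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item The firm's response is unique and smooth in $r$. Each $F_t(r)$ with $t\ge1$ strictly increases with $r$, and each net price $\pi_t(r)-r$ strictly decreases with $r$. There is a unique $\hat r>0$ with $\min_t\pi_t(\hat r)=\hat r$.
\item The function $\psi(r)\coloneqq r+N(r)/N'(r)$ has a positive derivative, and the optimal rebate $r^\star$ is unique. With $\beta_0=1/\psi(0)$, we have $r^\star=0$ if $\beta\ge\beta_0$, and $r^\star=\psi^{-1}(1/\beta)>0$ otherwise.
\item With $\hat\beta=1/\psi(\hat r)\in(0,\beta_0)$, we have $\pi_t(r^\star)>r^\star$ for all $t$ if and only if $\beta>\hat\beta$.
\end{enumerate}
In contrast, if $27/8<q(1-F_0)\le4$, then for every sufficiently large $T$ there are $p,C\ge0$ and $\beta>0$ for which two distinct positive rebates are optimal, although the firm's response to every rebate is unique.
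\end{theorem}

The proof is in Appendix~\ref{app:game}. Parts (a)--(c) give multi-period versions of all the assertions of \citet[Theorem~3]{wb}. Under \eqref{eq:gamecond}, the firm never absorbs an increase of the rebate completely, in any period. The policymaker offers a positive rebate that leaves every customer paying a positive amount exactly when $\hat\beta<\beta<\beta_0$.

\subsection{Sensitivity of the Optimal Rebate}

By Theorem~\ref{thm:game}, a positive optimal rebate strictly decreases with $\beta$. The simulations of \citet{wb} suggest that it also decreases with $p$ and with $T$. Neither holds in general, as we show in Appendix~\ref{app:sensitivity}.

\begin{proposition}\label{prop:sensitivity}
Let $T\ge2$ and $s=q(1-F_0)>0$, and assume \eqref{eq:gamecond}. Then $r^\star$ is nonincreasing in $p$ for all $C$ and $\beta$ if and only if $s\le(T+1)/(T-1)$. If $1<s\le27/8$, then there are $p,C,\beta$ for which $r^\star$ is strictly larger with horizon $T+1$ than with horizon $T$.
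\end{proposition}

The counterexamples occur at low sales. There, peer effects make sales proportionally more responsive to the rebate as the product becomes more attractive or the horizon grows.

\section{Conclusions}

Fixing total sales makes the pricing problem in the logit adoption model strictly concave at any strength of peer effects. We used this fact to find the exact range of validity of the multi-period pricing theorem of \citet{wb}, to describe optimal paths for $T\ge3$, and to solve the multi-period rebate game under \eqref{eq:gamecond}.

The exact uniqueness thresholds at a fixed horizon remain open, for both the firm and the policymaker. Our arguments also rely on undiscounted profits and a linear peer effect, which together produce the identity \eqref{eq:J}. It would be useful to know how the thresholds change when either assumption is relaxed.

\appendix

\section{Appendix: Proof of Theorem \ref{thm:exact}}\label{app:exact}

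For one remaining period, uniqueness, positivity and the sign of the derivative follow from \eqref{eq:myopic}. In the first three steps, let $s\le\underline s$ and assume the hypothesis of (a), so that $M(M(s))\le1$.

\step{Uniqueness and positivity.}
Let $n\ge2$, and suppose that a stationary path has $s_n>1$. By \eqref{eq:price} and \eqref{eq:scaled}, $\log B_t+B_t\ge a-s_t$ for all $t$. Hence $B_t\ge W(e^{a-s_t})$ and $s_{t+1}\le M(s_t)$. This gives $s_n\le s_2\le M(M(s))\le1$, a contradiction. All stationary paths therefore lie in $\{s_n\le1\}$. By Proposition~\ref{prop:concave} there is only one, and by Proposition~\ref{prop:shape} its prices are positive. Since the Hessian is nonsingular, the path depends smoothly on $s$.

\step{The ordering in time.}
Let $n\ge1$, and extend the optimal $n$-period path by one step of \eqref{eq:euler}. This step reads $\log B_n+y_n=a-s_n$. The extended path thus has
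\begin{equation}\label{eq:extend}
A_{n+1}=a+B_n-y_n=a+B_n(1-s_{n+1}).
\end{equation}
If $n\ge2$, then $s_{n+1}<s_n\le1$ and $A_{n+1}>a$. If $n=1$, put $b=W(e^{a-s_1})$, where $s_1=M(s)$. Then
\[
\log b+\frac{s_1b}{1+b}=\log b+bM(s_1)\le a-s_1=\log B_1+\frac{s_1B_1}{1+B_1}.
\]
Hence $B_1\ge b$, so $s_2\le M(s_1)\le1$ and $A_2\ge a$.

Regard $A_{n+1}$ as a function of $B_0$. It tends to $-\infty$ as $B_0\to0$, and it equals $a$ only at the optimal $(n+1)$-period path. The value of $B_0$ on that path is therefore at most its value on the optimal $n$-period path, and is strictly smaller if $n\ge2$. By \eqref{eq:scaled}, the first prices are ordered as claimed.

\step{Monotonicity in adoption.}
Let $n\ge2$, let $U(s_1)$ be the optimal value of $J$ for $n-1$ periods from the state $s_1$, and put $v=U''(s_1)$. The first-order condition for the first price is $\pi_0=C+1+B_0+U'(s_1)$. Write $\pi'=d\pi_0/ds$. By \eqref{eq:scaled},
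\[
\frac{d\log B_0}{ds}=-1-\pi',\qquad \frac{ds_1}{ds}=(1-R_0)\big(1+y_0(1+\pi')\big).
\]
Differentiating the first-order condition gives
\[
\big(1+B_0-vy_0(1-R_0)\big)\pi'=v(1-R_0)(1+y_0)-B_0 .
\]
If $v(1+y_0)<B_0$, the coefficient of $\pi'$ is positive and the right-hand side is negative. Since $s=q(1-F)$, we conclude that
\begin{equation}\label{eq:slope}
v(1+y_0)<B_0\quad\Longrightarrow\quad \frac{d\pi_0}{dF}>0 .
\end{equation}

To bound $v$, let $\sigma_t=ds_t/ds_1$ along the optimal continuation, so that $\sigma_1=1$. The derivatives of the continuation profit in $s_2,\dots,s_n$ vanish, so $v$ equals its second derivative in the direction $\sigma$. Put $\rho=s_n/s_1$, $Y=1-\rho$ and $\kappa_1=s_1\rho Y$. Applying \eqref{eq:J}, \eqref{eq:derivs} and \eqref{eq:CS} to the continuation yields
\[
v\le\sigma_n^2-1-\frac{(\sigma_n-\rho)^2}{\kappa_1}.
\]
If $\kappa_1<1$, maximizing over $\sigma_n$ gives
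\begin{equation}\label{eq:vbound}
v\le\frac{\rho^2}{1-\kappa_1}-1=\frac{Y(s_n-1-\rho)}{1-\kappa_1}.
\end{equation}
In the present case $s_n\le1$, so $\kappa_1=s_nY<1$ and $v<0$. Now \eqref{eq:slope} completes the proof of (a).

\step{Part (b).}
With two periods left and initial state $\underline s$, the first price $\pi_0$ earns the scaled profit $(\pi_0-C)y_0+U(s_1)$, where $U(s_1)=s_1W(e^{a-s_1})$. Its derivative in $\pi_0$ is
\[
y_0(1-R_0)\big[C+1+B_0-\pi_0+U'(s_1)\big],\qquad U'(s_1)=W(e^{a-s_1})\big(1-M(s_1)\big).
\]
If $\pi_0$ is at least the myopic price, then $C+1+B_0-\pi_0\le0$ and $s_1\ge M(\underline s)$. Hence $M(s_1)>1$ and the derivative is negative. As the myopic price is positive, every maximizer over $\pi_0\ge0$ lies strictly below it.

\step{The explicit criterion.}
By (a) and (b) with $\underline F=0$, the four properties hold on $[0,1)$ if and only if $M(M(q))\le1$. We have $e^{a-q}=we^w$ and $M(q)=1+z$. The condition is therefore $z\le W(e^{a-1-z})$, or equivalently $ze^z\le e^{a-1-z}$. Since $q-1-z=w(1+z)$, the right-hand side equals $we^{2w+wz}$. This gives \eqref{eq:criterion}.\qed

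\section{Appendix: Proof of Theorem \ref{thm:thresholds}}\label{app:thresholds}

If $s\le4n/(n-1)$, then $s\le8$, and Propositions~\ref{prop:reduction}--\ref{prop:concave} give uniqueness and positivity. We prove the remaining claims in turn.

\step{Monotonicity when $s\le2+1/(n-1)$.}
Here $s\le3$. Optimal paths of every length are thus unique and smooth in the initial state, and $\kappa_1\le3/4$. Hence \eqref{eq:slope} and \eqref{eq:vbound} apply. We may assume that $v>0$. Put $k=n-1$, so that
\begin{equation}\label{eq:kbound}
k(s_1-2)\le1-ky_0\le1-y_0 .
\end{equation}
By \eqref{eq:slope}, it suffices to show that $v\le B_0(1-y_0)$.

If $k=1$, differentiating $U(s_1)=s_1W(e^{a-s_1})$ twice gives
\[
0<v=R_1\Big(\frac{s_1}{(1+B_1)^2}-2\Big)\le R_1(1-y_0).
\]
The claim follows because $y_1<y_0$ means $R_1<B_0$.

If $k\ge2$, then $s_n-1-\rho=s_1-2-(s_1-1)Y$ is positive by \eqref{eq:vbound}. This forces $s_1>s_n>1$, hence $s_1>2$ and $k(s_1-1)\ge s_1$. Using \eqref{eq:kbound} and $\kappa_1\le s_1Y$, we obtain
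\[
0<k(s_n-1-\rho)\le1-y_0-\kappa_1\le(1-y_0)(1-\kappa_1).
\]
Since sales decrease, $Y<ky_0/s_1=kB_0$. Substituting both bounds in \eqref{eq:vbound} proves the claim.

\step{Failure of monotonicity when $s>2+1/(n-1)$.}
Let $\varepsilon=e^a$. On a stationary path, $B_j\le B_{n-1}\le\varepsilon$ by \eqref{eq:A}, so $X\le nq\varepsilon$. For small $\varepsilon$, the stationary path is therefore unique for every $F$ by Proposition~\ref{prop:concave}, and its prices are positive by \eqref{eq:price}. In terms of $b_j=B_j/\varepsilon$, the stationarity equations are
\[
\log b_j=-s_j-\varepsilon b_j-\varepsilon\sum_{i>j}b_i(1-s_{i+1}),\qquad s_j=s\prod_{i<j}(1+\varepsilon b_i)^{-1}.
\]
At $\varepsilon=0$ their solution is $b_j=e^{-s}$, and their Jacobian in the variables $\log b_j$ is the identity. The solution is thus smooth in $(\varepsilon,s)$ near $\varepsilon=0$. By \eqref{eq:price},
\[
\pi_0=C+1+\varepsilon e^{-s}\big(1+(n-1)(1-s)\big)+O(\varepsilon^2),
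\]
and this expansion may be differentiated in $s$. Consequently,
\[
\frac{d\pi_0}{dF}=q\varepsilon e^{-s}\big(1-(n-1)(s-2)\big)+O(\varepsilon^2),
\]
which is negative for small $\varepsilon$.

\step{The long-horizon limit.}
We claim that for fixed $X\in(0,s)$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\big(A_n(X)+\log n\big)=A_\infty(X)\coloneqq\log\frac{X}{s-X}+s-X .
\end{equation}
By \eqref{eq:shape}, $B_j\le B_{n-1}\le X/(n(s-X))$. All $B_j$ and $y_j$ are therefore $O(1/n)$. Summing \eqref{eq:euler} gives
\[
\log\frac{B_{n-1}}{B_0}=\sum_{j<n}\log(1+B_j)+O(1/n)=\log\frac{s}{s_n}+O(1/n).
\]
Hence $y_{n-1}/y_0=B_{n-1}s_n/(B_0s_1)\to1$. As $y_{n-1}\le X/n\le y_0$, we get $nB_{n-1}\to X/(s-X)$, and \eqref{eq:limit} follows from \eqref{eq:A}.

\step{Failure of uniqueness when $s>4$.}
We use the following standard fact, here and in Appendix~\ref{app:game}.
\begin{quote}
$(\ast)$ Let $\Lambda$ be continuous on $[0,s)$ with $\Lambda(0)=0$. Suppose that $\Lambda(X)/X\to-\infty$ as $X\to0$ and $\Lambda(X)\to\infty$ as $X\to s$. If $\Lambda$ is not convex, then for some real $\mu$, the function $\mu X-\Lambda(X)$ has two global maximizers in $(0,s)$.
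\end{quote}
To see this, take an interior point where $\Lambda$ exceeds its convex envelope, and a line supporting the envelope there. This line touches the graph of $\Lambda$ on both sides of the point. It cannot do so at $0$, where $\Lambda$ has slope $-\infty$.

By Proposition~\ref{prop:reduction}, the largest value of $J$ with total $X$ is $aX-\Lambda(X)$, where $\Lambda$ does not depend on $a$ and $\Lambda'=A_n$. The boundary conditions of $(\ast)$ hold, because $J\to0$ and $A_n\to-\infty$ as $X\to0$, while $J\to-\infty$ as $X\to s$. Since $A_\infty'(s/2)=4/s-1<0$, \eqref{eq:limit} shows that $\Lambda$ is not convex for any sufficiently large $n$. Choose $p,C\ge0$ with $a=\mu$. There are then two optimal Euler paths. They have different values of $B_0$, hence different first prices, and both have positive prices once $n\ge3$.\qed

\section{Appendix: Proof of Theorem \ref{thm:game}}\label{app:game}

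Put $n=T$, $s=q(1-F_0)$, $A=A_n$ and $\theta=(1-1/n)s$. Condition \eqref{eq:gamecond} says that $\theta\le27/8$, and it implies $s\le27/4<e^2$. By Propositions~\ref{prop:reduction}--\ref{prop:concave}, $A$ is a smooth bijection from $(0,s)$ onto $\mathbb R$ with $A'>0$. The firm's unique response to $r$ is the Euler path with $A(X)=a+r$, and $N(r)=X/q$. In particular,
\begin{equation}\label{eq:psi}
\psi=A(X)-a+XA'(X),\qquad \frac{d\psi}{dX}=2A'+XA''.
\end{equation}

Let a dot denote $X\,d/dX$ along Euler paths, and define the elasticities
\[
\eta_t=\dot y_t/y_t,\qquad u_t=\dot B_t/B_t,\qquad g_t=-\dot s_t/s_t .
\]
Then $g_0=0$ and $g_n=G\coloneqq X/(s-X)$. From \eqref{eq:scaled} and $\sum_ty_t=X$,
\begin{equation}\label{eq:elastic}
u_t=\eta_t+g_{t+1}=(1+B_t)(\eta_t+g_t),\qquad
\delta_t\coloneqq g_{t+1}-g_t=R_tu_t,\qquad \sum_ty_t(1-\eta_t)=0 .
\end{equation}
Differentiating \eqref{eq:euler} gives $u_{t+1}+y_{t+1}\eta_{t+1}=(1+B_t)u_t+y_t\eta_t$. Using \eqref{eq:elastic} and writing $c_t=1+y_t+B_t$, we can put this in either of the forms
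\begin{align}
\big(1+y_{t+1}(1-R_{t+1})\big)u_{t+1}&=c_tu_t-(y_t-y_{t+1})g_{t+1},\label{eq:urec}\\
c_{t+1}\eta_{t+1}&=c_t\eta_t-(B_{t+1}-B_t)g_{t+1}.\label{eq:etarec}
\end{align}
The first three steps below extract monotonicity properties from these recursions. The fourth uses them to show that $2A'+XA''>0$.

\step{Step 1: $0<u_0<\dots<u_{n-1}$, and hence all $\delta_t$ are positive.}
We have $u_0\ge0$ by Proposition~\ref{prop:reduction}. If $u_0=0$, then \eqref{eq:urec} would make every $u_t$ vanish, contradicting $g_n>0$. Suppose that $0<u_0<\dots<u_t$, and put $L=\log(s/s_{t+1})$. Since $R_j\le-\log(1-R_j)$, we have $g_{t+1}\le Lu_t$. The right-hand side of \eqref{eq:urec} is thus at least
\[
\big(1+y_{t+1}+B_t-(y_t-y_{t+1})(L-1)\big)u_t .
\]
Now $0<y_t-y_{t+1}<B_ts_{t+1}$ and $s_{t+1}(L-1)=se^{-L}(L-1)\le se^{-2}<1$. The displayed quantity therefore exceeds $(1+y_{t+1})u_t$, and so $u_{t+1}>u_t$.

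\step{Step 2: $\sum_ty_tu_t^2(1-\eta_t)\ge0$.}
By \eqref{eq:euler} and the identity $B_{t+1}/B_t=(1+B_{t+1})y_{t+1}/y_t$,
\[
c_{t+1}-c_t=B_{t+1}-\log(1+B_{t+1})+\log\frac{y_t}{y_{t+1}}>0 .
\]
Hence \eqref{eq:etarec} shows that $\eta_t\le1$ implies $\eta_{t+1}<1$. Let $k$ be the first index with $\eta_k\le1$, which exists by the last identity in \eqref{eq:elastic}. The same identity gives
\[
\sum_ty_tu_t^2(1-\eta_t)=\sum_ty_t(u_t^2-u_k^2)(1-\eta_t).
\]
Every term on the right is nonnegative by Step~1.

\step{Step 3: with $\omega_t=s_tu_t$, if $t\le n-2$ and $B_t\le1$, then $\omega_0<\dots<\omega_{t+1}$.}
Since the $B_j$ increase, we may assume inductively that $\omega_0<\dots<\omega_t$. Multiplying \eqref{eq:urec} by $s_{t+1}$ gives
\[
\big(1+y_{t+1}-y_{t+1}R_{t+1}\big)\omega_{t+1}=(1+y_t-y_tR_t)\omega_t-(y_t-y_{t+1})s_{t+1}g_{t+1}.
\]
By \eqref{eq:telescope}, $g_{t+1}=\sum_{j\le t}\omega_jy_j/s_j^2<\omega_t/s_{t+1}$. The right-hand side therefore exceeds $(1+y_{t+1}-y_tR_t)\omega_t$. It now suffices to prove $y_tR_t\le y_{t+1}R_{t+1}$, that is, $B_t^2/(1+B_t)\le R_{t+1}^2$. By \eqref{eq:shape}, $R_{t+1}>B_t/(B_t+e^{-B_t})$. Finally, $(B+e^{-B})^2\le1+B$ on $[0,1]$, because the left-hand side is convex and the inequality holds at both endpoints.

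We also record what happens when the hypothesis of this step fails. If $B_t>1$ for some $t\le n-2$, then $B_{t+1}>e$, and so
\begin{equation}\label{eq:large}
s_{t+2}<\frac{s}{2(1+e)}<\frac s7<1 .
\end{equation}

\step{Step 4: proof of (b).}
Let $\Phi(X)$ be the value of $E$ on the Euler path $y(X)$. By \eqref{eq:J} and \eqref{eq:A}, $A'=\Phi''-1$. Differentiating $\nabla E=\Phi'\cdot(1,\dots,1)$ shows that the Hessian of $E$ maps $y'$ to $\Phi''\cdot(1,\dots,1)$. Since $\sum_ty_t'=1$ and $\sum_ty_t''=0$, it follows that $\Phi''=D^2E[y',y']$ and $\Phi'''=D^3E[y',y',y']$. Define
\[
P=\sum_ty_tu_t^2=\sum_t\omega_t\delta_t,\qquad Q=2\sum_ty_tu_t^2g_{t+1}=2\sum_t\omega_tg_{t+1}\delta_t .
\]
Then \eqref{eq:derivs}, with $\sigma_t=\dot s_t$, gives
\begin{equation}\label{eq:Aderivs}
X^2A'=\sum_ty_t^2\eta_t^2-X^2+P,\qquad X^3A''=Q-\sum_ty_tu_t^2\eta_t .
\end{equation}
Write $Y=X/s$, so that $G=Y/(1-Y)$ and $(1-1/n)X^2=\theta sY^2$. We have $\sum_ty_t^2\eta_t^2\ge X^2/n$, and Step~2 says that $\sum_ty_tu_t^2\eta_t\le P$. Therefore
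\begin{equation}\label{eq:lower}
X^2(2A'+XA'')\ge P+Q-2\theta sY^2,\qquad X^2(A'+XA'')\ge Q-\theta sY^2 .
\end{equation}
By Cauchy--Schwarz and \eqref{eq:telescope}, $G^2=(\sum_tR_tu_t)^2<PG/s$. Thus $P>sG$.

Suppose first that $B_{n-2}\le1$. Both $\omega_t$ and $g_{t+1}$ then increase with $t$. Chebyshev's sum inequality with the weights $\delta_t$, whose sum is $G$, yields
\begin{equation}\label{eq:Q}
Q\ge\frac PG\sum_t2g_{t+1}\delta_t=\frac PG\Big(G^2+\sum_t\delta_t^2\Big)>\Big(1+\frac1n\Big)sG^2 .
\end{equation}
As $Y(1-Y)^2\le4/27$, we obtain
\[
P+Q>s(G+G^2)=\frac{sY}{(1-Y)^2}\ge\frac{27}{4}sY^2\ge2\theta sY^2 .
\]
If instead $B_{n-2}>1$, then $G>7Y$ by \eqref{eq:large}, and $P+Q>7sY>2\theta sY^2$. In both cases, \eqref{eq:lower} and \eqref{eq:psi} give $\psi'>0$.

The derivative of the policymaker's payoff is $N'(r)(1-\beta\psi(r))$. Since $N'>0$, and $\psi$ increases strictly from $\psi(0)>0$ to $\infty$, part (b) follows.

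\step{Step 5: proof of (a) and (c).}
Adoption at each date $t\ge1$ increases with $r$, because $g_t>0$. The net price is $\pi_t-r=p+q-s_t-\log B_t$. To show that it decreases, we must prove
\begin{equation}\label{eq:pass}
s_tg_t<u_t .
\end{equation}
This is clear for $t=0$. Let $1\le t\le n-1$.

Suppose that $B_{t-1}\le1$, and put $x=1-s_t/s$. By \eqref{eq:shape}, $R_j\ge R_0\ge x/t$ for all $j$. Step~3 and the identity in \eqref{eq:telescope} give
\[
\frac{s_tg_t}{u_t}<s_t^2\sum_{j<t}\frac{y_j}{s_j^2}\le s\,x(1-x)\Big(1-\frac xt\Big).
\]
The numbers $x(1+1/t)$, $1-x$ and $1-x/t$ are positive and sum to $2$, so their product is at most $8/27$. The right-hand side is thus at most $\frac8{27}\,s\,\frac{t}{t+1}\le\frac8{27}\theta\le1$. This proves \eqref{eq:pass}.

Suppose that $B_{t-1}>1$, so that $s_{t+1}<1$ by \eqref{eq:large}. If $\eta_t\ge0$, then \eqref{eq:elastic} gives $u_t\ge(1+B_t)g_t=s_tg_t/s_{t+1}>s_tg_t$. If $\eta_t<0$, consider the first $t$ periods. They form an Euler path with total $s-s_t$, and $A_t(s-s_t)=s_t+\log B_t+y_t$ by \eqref{eq:euler}. Since $A_t'>0$ by Proposition~\ref{prop:concave} and $g_t>0$, differentiation gives $u_t+y_t\eta_t-s_tg_t>0$. This again proves \eqref{eq:pass}.

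The smallest net price is therefore continuous and strictly decreasing in $r$. It is positive at $r=0$. It tends to $-\infty$ as $r\to\infty$, because then $X\to s$ and $B_0\to\infty$. This proves (a). All net prices are positive exactly when $r<\hat r$, so (c) follows from (b).

\step{Step 6: failure of uniqueness when $27/8<s\le4$.}
For every $n$, we still have $A_n'>0$, and the firm's unique response solves $A_n(X)=a+r$. The policymaker thus chooses $X\ge A_n^{-1}(a)$ to maximize
\[
\beta\big[(a+1/\beta)X-XA_n(X)\big].
\]
The second derivative of $XA_\infty(X)$ is $s^2/(X(s-X)^2)-2$, which equals $27/(4s)-2<0$ at $X=s/3$. By \eqref{eq:limit}, $XA_n(X)$ is not convex for any sufficiently large $n$. Proposition~\ref{prop:shape} gives the two infinite limits required in $(\ast)$. Also $XA_n(X)\to0$ as $X\to0$, since $X/(ns)\le B_{n-1}\le X/(s-X)$. We obtain $\mu$ and two global maximizers $X_1<X_2$ of $\mu X-XA_n(X)$. Choose $p,C\ge0$ with $a<\min\{\mu,A_n(X_1)\}$, and set $\beta=1/(\mu-a)$. The two rebates $A_n(X_i)-a$ are distinct, positive and optimal.\qed

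\section{Appendix: Proof of Proposition \ref{prop:sensitivity}}\label{app:sensitivity}

We keep the notation of Appendix~\ref{app:game}. Let $\chi_n(b)$ be the value of $XA_n'(X)$ at $X=A_n^{-1}(b)$, so that $\psi(r)=r+\chi_n(a+r)$. By Theorem~\ref{thm:game}, $1+\chi_n'>0$ and $r^\star$ is continuous in $p$. Wherever $r^\star>0$,
\begin{equation}\label{eq:drdp}
\frac{\partial r^\star}{\partial p}=-\frac{\chi_n'(a+r^\star)}{1+\chi_n'(a+r^\star)}.
\end{equation}
The sign of $\chi_n'$ is that of $A'+XA''$.

\step{Sufficiency.}
Suppose that $s\le(n+1)/(n-1)$, that is, $\theta\le1+1/n$. If $B_{n-2}\le1$, then $Q>\theta sY^2$ by \eqref{eq:Q}. Otherwise $G>7Y$, and Cauchy--Schwarz with \eqref{eq:telescope} gives
\[
\frac Q2\cdot\frac Gs\ge\Big(\sum_t\delta_t\sqrt{g_{t+1}}\Big)^2\ge\Big(\int_0^G\sqrt g\,dg\Big)^2=\frac49G^3 .
\]
Thus $Q\ge\frac89sG^2>\theta sY^2$ in this case too. By \eqref{eq:lower}, $\chi_n'>0$, so $r^\star$ is nonincreasing in $p$.

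\step{The counterexamples.}
Let $X\to0$ with $n$ and $s$ fixed. By \eqref{eq:euler}, $y_t=(X/n)(1+O(X))$. By Step~1 of Appendix~\ref{app:game}, $g_{t+1}=O(X)u_t$. Hence \eqref{eq:urec} and \eqref{eq:elastic} show that all $u_t$ and $\eta_t$ equal $u_0(1+O(X))$. The last identity in \eqref{eq:elastic} then makes them all $1+O(X)$. It follows that $g_{t+1}=(t+1)X/(ns)+O(X^2)$ and
\[
\sum_ty_tu_t^2(1-\eta_t)=\sum_ty_t(u_t^2-1)(1-\eta_t)=O(X^3).
\]
Substituting in \eqref{eq:Aderivs}, we find
\[
XA'\to1,\qquad (XA')'\to\frac1n-1+\frac{n+1}{ns}=\frac{n+1-(n-1)s}{ns}.
\]
Choose $\beta=1/(1+\chi_n(a+1))$, so that $r^\star=1$. If $s>(n+1)/(n-1)$, then $\chi_n'(a+1)<0$ for all sufficiently negative $a$. By \eqref{eq:drdp}, $r^\star$ then increases with $p$ locally.

Finally, $A_n(X)=b$ gives $X=nse^{b-s}(1+o(1))$ as $b\to-\infty$. Hence
\[
\chi_n(b)=1+e^{b-s}\big(n+1-(n-1)s\big)+o(e^b).
\]
If $1<s\le27/8$, then Theorem~\ref{thm:game} applies to both horizons $n$ and $n+1$, and $\chi_{n+1}(a+1)<\chi_n(a+1)$ for sufficiently negative $a$. With $\beta$ as above, the function $\psi$ for horizon $n+1$ satisfies $\psi(1)<1/\beta$. The optimal rebate for that horizon therefore exceeds $1$.\qed

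\end{document}
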